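# Infinite Kernel Learning: Eigenvalue Crossings, Local Maxima and the Cost of the Bandwidth Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The infinite kernel learning method of Liu et al. (2017) rewards kernels with a large empirical principal eigenvalue proportion (PEP), the share of the trace held by the top $t$ eigenvalues. Its convergence guarantee requires globally maximizing a function of the kernel parameter. We study this function for Gaussian kernels with one bandwidth in a fixed interval. Without the PEP term it has at most $n^2/4$ peaks on $n$ points. With it, for every fixed $t\ge2$, samples in $\mathbb R^n$ can produce $n^{\Omega(\log n)}$ peaks, or as many crossings of the $t$-th and $(t+1)$-th eigenvalues. An upper bound $2^{n^{o(1)}}$ on either number would prove Valiant's permanent versus determinant conjecture. When $t$ is free, the worst-case number of peaks of relative depth $\epsilon$ is $\Theta(\epsilon^{-1/2})$ in each fixed dimension $D$ and $\Theta(\epsilon^{-1})$ over all dimensions. The largest slope of the PEP in the log-bandwidth is $\Theta(\sqrt{\min\{D,\log(et)\}})$. Finally, a method that sees only values and derivatives, to finite precision, needs $\Omega(\epsilon^{-1/2})$ evaluations to reach relative accuracy $\epsilon$. A grid attains this order when $t$ or $D$ is fixed.

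## Introduction

Kernel methods need a kernel, and infinite kernel learning chooses it from the convex hull of a continuously parameterized family. The usual algorithm adds one basic kernel at a time. Each new kernel solves a *sub-problem*, which is to find the parameter whose constraint is most violated by the current dual solution (Argyriou et al. 2006; Gehler and Nowozin 2008).

Liu et al. (2017) added a spectral term, the empirical principal eigenvalue proportion (PEP), to the objective. They note that their algorithm converges if the sub-problem can be solved. They also note that the PEP is not differentiable, and they run gradient ascent on a smooth minorant from a random start. It is natural to hope that this search can be made global at little cost, since the Gaussian sub-problem has only one variable.

In this paper, we show how far that hope can be realized. We first prove that Gaussian kernel spectra can simulate arbitrary determinants of exponentials. In high dimension this gives superpolynomially many points of non-differentiability and local maxima, even for $t=2$. We then find the exact order of the largest slope of the PEP, and count the local maxima that are visible at accuracy $\epsilon$. Finally, we prove a lower bound for all methods based on finite-precision values and derivatives. For fixed $t$, the PEP term raises the number of evaluations from $O(\log(1/\epsilon))$ to $\Theta(\epsilon^{-1/2})$. We use the objective of Liu et al., but none of their generalization bounds.

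### Related Work

**Infinite Kernel Learning** Argyriou et al. (2006) treated the sub-problem without a spectral term by DC programming. Afkanpour, Szepesvári, and Bowling (2011) plotted a similar one-bandwidth sub-problem and saw at most two local optima. The closest worst-case result known to us is that of Balcan and Sharma (2021), who showed that minimum-cut labelings of a graph can oscillate exponentially often with the Gaussian bandwidth. We know of no earlier superpolynomial bound for eigenvalue crossings of Gaussian kernel matrices.

**Real Zeros of Determinants** Carstensen (1983) proved that parametric shortest paths can have superpolynomially many breakpoints; see also Mulmuley and Shah (2001), and Hrubeš and Yehudayoff (2021) for the connection with Newton polygons. The idea that few real zeros force the permanent to be hard is due to Koiran (2011), and our version follows Koiran et al. (2015). These facts about determinants are not new. Our contribution is the reduction to kernel matrices, whose entries are positive and have no free coefficients.

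**Spectra along a Semigroup** Changing the Gaussian bandwidth applies a semigroup of Schur multipliers. The resulting monotonicity of the PEP is a case of Bapat and Sunder (1985). Liskevich and Perelmuter (1995) found a sector of complex times in which symmetric Markov semigroups contract $L_p$, and Kriegler (2011) obtained noncommutative versions. We reprove the case that we need, and show that it gives the sharp order for the slope of the PEP.

## Notations and Preliminaries

Let $(\mathbf x_i,y_i)_{i=1}^n$ be a sample in $\mathbb R^D\times\{-1,+1\}$, where points may repeat. Fix $\Omega=[a,b]$ with $0<a<b$, and write $R=\log(b/a)$ and $u=\log\theta$. The kernel matrix
$$\mathbf K_\theta=\Big[\tfrac1n e^{-\theta\|\mathbf x_i-\mathbf x_j\|^2}\Big]_{i,j=1}^n$$
has trace one. Let $\Sigma_t(\cdot)$ denote the sum of the $t$ largest eigenvalues. For $1\le t<n$, the empirical PEP is $\hat\beta_\theta(t)=\Sigma_t(\mathbf K_\theta)$.

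Given $\lambda\ge0$, a dual vector $\boldsymbol\alpha$ and $\mathbf Y=\mathrm{diag}(y_i)$, the sub-problem is to maximize over $\Omega$
$$Q(\theta)=\lambda\hat\beta_\theta(t)+q(\theta),\qquad q(\theta)=\tfrac12\boldsymbol\alpha^{\mathrm T}\mathbf Y\mathbf K_\theta\mathbf Y\boldsymbol\alpha .$$
We measure accuracy relative to the scale
$$B=\lambda+\Lambda,\qquad \Lambda=\sup_{\mathrm{Re}\,z\ge a/2}|q(z)|,$$
so that $0\le Q\le B$ on $\Omega$. Throughout,
$$\ell=\min\{D,\log(et)\}.$$

An instance is *balanced* if $\sum_iy_i=0$ and $\boldsymbol\alpha=\mathbf 1$. All our lower bounds for $Q$ use balanced instances, and these do arise in the algorithm. Liu et al. set $C=1$, so their SVM dual maximizes $\mathbf 1^{\mathrm T}\boldsymbol\alpha-\frac12\boldsymbol\alpha^{\mathrm T}\mathbf{YKY}\boldsymbol\alpha$ subject to $\mathbf y^{\mathrm T}\boldsymbol\alpha=0$ and $0\le\boldsymbol\alpha\le1$. If the labels sum to zero, every partial derivative is at least $1/2$, because the entries of $\mathbf K$ lie in $[0,1/n]$. Hence $\boldsymbol\alpha=\mathbf 1$ is the unique dual solution for every mixture of Gaussian kernels.

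## Bounds on Kinks and Peaks

In this section, we introduce two measures of roughness and bound them. Proofs are collected in a later section.

### Kinks and Peaks

**Definition 1** (Kink). *A kink is an interior point of $\Omega$ at which $\theta\mapsto\hat\beta_\theta(t)$ is not differentiable.*

By Rellich's theorem, the eigenvalues of a real symmetric matrix that is analytic in one real parameter can be labeled as analytic functions (Kato 1995). So the $t$-th and $(t+1)$-th eigenvalues cross at every kink.

**Definition 2** (Peak). *The function $Q$ has $N$ peaks of depth $h\ge0$ if there are $\theta_0<\dots<\theta_{2N}$ in $\Omega$ with*
$$Q(\theta_{2j-1})>\max\{Q(\theta_{2j-2}),Q(\theta_{2j})\}+h,\qquad j=1,\dots,N.$$
*When $h=0$ we simply speak of peaks.*

Each interval $(\theta_{2j-2},\theta_{2j})$ then contains a local maximizer.

### Bounds in Terms of the Sample Size

Let $Z(s)$ be the largest number of distinct real zeros of a function
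$$\theta\mapsto\det\big[c_{ij}e^{-w_{ij}\theta}\big]_{i,j=1}^s,\qquad c_{ij},w_{ij}\in\mathbb R,$$
that is not identically zero. It is finite and nondecreasing in $s$.

**Theorem 1.** *Fix integers $t\ge2$ and $\lambda\ge1$. Let $X(n)$ and $P(n)$ be the suprema of the numbers of kinks and of peaks over balanced instances with at most $n$ points in $\mathbb R^n$. There is a constant $c_1$, depending only on $t$ and $\lambda$, such that for all $s$ and $n$,*
$$X(c_1s^4)\ge2Z(s),\qquad P(c_1s^8)\ge Z(s),\qquad X(n)\le Z(c_1n^5).$$

Thus counting kinks is the same problem as counting real zeros of determinants, up to a polynomial change of size.

**Corollary 1.** *In the setting of Theorem 1:*

*(a) Both $X(n)$ and $P(n)$ are at least $n^{\Omega(\log n)}$.*

*(b) If either is at most $2^{n^{o(1)}}$, then the permanent is not the determinant of a polynomial-size matrix of variables and real constants.*

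Part (a) covers $t=2$, $\lambda=1$, $C=1$ and $\Omega=[2^{-10},2^{10}]$, which are among the experimental settings of Liu et al. It rules out listing the smooth pieces or the local maxima in polynomially many steps. Part (b) says that a matching upper bound would settle the conjecture of Valiant (1979) over the reals. The peaks in these examples are very shallow, so we next count deep ones.

### Bounds in Terms of the Depth

**Theorem 2.** *There is an absolute constant $c_2>0$ such that, for all $D,t\ge1$, the supremum over samples in $\mathbb R^D$ of the Lipschitz constant of $u\mapsto\hat\beta_{e^u}(t)$ on $\log\Omega$ lies between $c_2\sqrt\ell$ and $4\sqrt\ell$.*

In particular, in any dimension, the log-bandwidth must move by order $1/\sqrt{\log(et)}$ to change the PEP by a constant.

**Theorem 3.** *For every instance and every $\epsilon>0$, the number of peaks of depth $\epsilon B$ is at most*
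$$\min\Big\{2R\sqrt{\ell/\epsilon},\ (1+R)/\epsilon\Big\}.$$
*Conversely, there is $c_3>0$, depending only on $\Omega$, such that for all sufficiently small $\epsilon$ there are balanced instances with $\lambda=3$ and*

*(a) at least $c_3\epsilon^{-1/2}$ such peaks, with $D=1$ and $n,t=O(\epsilon^{-1/2})$;*

*(b) at least $c_3\epsilon^{-1}$ such peaks, with $D$, $n$ and $t$ depending on $\epsilon$ and $\Omega$.*

For fixed $\Omega$ and free $t$, the worst case is therefore $\Theta(\epsilon^{-1/2})$ in every fixed dimension and $\Theta(\epsilon^{-1})$ over all dimensions. Part (b) also shows that the first upper bound must depend on $\ell$.

**The Sub-Problem without PEP** For comparison, let $\lambda=0$. Then $Q'$ is a combination of at most $\binom n2$ real exponentials. Unless it vanishes identically, it has fewer than $\binom n2$ zeros, so $Q$ has at most $n^2/4$ peaks.

Moreover, $e^{-1/2}\cos(1/2)>1/2$, so $q(e^u)$ is analytic and bounded by $\Lambda$ within distance $1/2$ of $\log\Omega$. For $\epsilon\le1/2$, Chebyshev interpolation of degree $O(\log(1/\epsilon))$ therefore approximates it within $\epsilon B/2$ on each interval of length at most $1/2$. Hence there are $O((1+R)\log(1/\epsilon))$ peaks of depth $\epsilon B$, and that many sufficiently precise evaluations solve the sub-problem to accuracy $\epsilon B$.

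## Algorithms for the Sub-Problem

In this section, we compare a grid search with all other evaluation-based methods. Call $\hat\theta\in\Omega$ an *$\epsilon$-solution* if $Q(\hat\theta)\ge\max_\Omega Q-\epsilon B$.

**Algorithm 1** Grid Search

1. Place $\lceil2R\sqrt{\ell/\epsilon}\rceil+1$ equally spaced points $u_j$ in $\log\Omega$, including both ends.
2. Return the $e^{u_j}$ with the largest value of $Q$.

An *evaluation with tolerance $\eta$* returns $Q(\theta)$, and $Q'(\theta)$ where it exists, with arbitrary errors of size at most $\eta$.

**Theorem 4.** *Algorithm 1 returns an $\epsilon$-solution on every instance. Conversely, there are absolute constants $c_4,\epsilon_0>0$ such that the following holds for all $t\ge1$, $\eta>0$ and $0<\epsilon\le\epsilon_0$. Suppose that an adaptive randomized method accesses the instance only through at most $k$ evaluations with tolerance $\eta$. Suppose also that it returns an $\epsilon$-solution with probability at least $1/2$ on every balanced instance with $D=1$, $n=10t$ and $\lambda=3$. Then*
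$$k\ge c_4R/\sqrt\epsilon-2.$$

The gradient used in Algorithm 3 of Liu et al. equals $Q'$ wherever $Q'$ exists. So the lower bound applies to that algorithm at any finite precision, with any step sizes and restarts. For fixed $t$ or fixed $D$, Algorithm 1 is optimal in this model up to constants. If it finds no violated constraint, then every constraint of the semi-infinite program holds up to $\epsilon B$.

## Proofs

### Proof of Theorem 1

An *exponential sum of length $L$* is a sum of $L$ terms $\pm e^{-w\theta}$ with $w\in\mathbb R$, with repetitions allowed. An *edge matrix* is a symmetric matrix $A(\theta)$ with zero diagonal and off-diagonal entries $e^{-w_{ij}\theta}$.

**Lemma 1.** *For every edge matrix $A$ of order $n$, there are $M>0$ and $n$ points in $\mathbb R^n$ with $n\mathbf K_\theta=I+e^{-M\theta}A(\theta)$.*

*Proof.* Put $w_{ii}=0$. For large $M$, the matrix $\frac12(MI-[w_{ij}])$ is positive definite. Points with this Gram matrix satisfy $\|\mathbf x_i-\mathbf x_j\|^2=M+w_{ij}$ for $i\ne j$. ∎

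The next lemma places an arbitrary signed spectrum directly below the top eigenvalue of an edge matrix.

**Lemma 2.** *Let $m+1$ be a power of two. Let $S(\theta)$ be a symmetric $m\times m$ matrix of exponential sums of total length $L\ge1$, with $S(0)=0$. There are an integer $r\ge2$ with $2^r=O(L)$ and an exponential sum $\sigma$ of length $2^r$ with the following property. For all large $W$, put $\gamma=e^{W\theta}$ and $\rho=r\gamma-r-1$. Then some edge matrix $A$ of order $(m+1)2^r$ has as its $m+1$ largest eigenvalues on $\Omega$, in order,*
$$\rho+(m+1)\sigma,\qquad \rho+(m+1)\lambda_j(S)\quad(j=1,\dots,m).$$
*Every entry of $A$ is either $\gamma$ or independent of $W$.*

*Proof.* Let $U$ be a Sylvester–Hadamard matrix of order $m+1$ with its all-ones column removed. Then $U^{\mathrm T}U=(m+1)I$ and $U^{\mathrm T}\mathbf 1=0$. Each entry of $S'=USU^{\mathrm T}$ is a signed sum of the $L$ terms of $S$. It has equally many plus and minus signs, since $S'(0)=0$.

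Let $2^r$ be the least power of two that is at least $4L+8$. Form a list of $2^r$ positive exponentials. It consists of the $L$ terms of $S$ without their signs, one term $e^{W_0\theta}$, and at least $r+1$ further terms equal to $1$. Let $\sigma$ be its sum, and fix $W_0$ so that $\sigma>\|S\|$ on $\Omega$.

For each $i\le j$, modify this list by deleting the terms that enter $S'_{ij}$ negatively and duplicating those that enter positively. The new list still has $2^r$ terms, and its sum is $\sigma+S'_{ij}$. If $i=j$, also replace $r$ of the further ones by $\gamma$ and another by $0$.

Index the resulting list by $\mathbb Z_2^r$ as $h_{ij}(v)=h_{ji}(v)$, so that $h_{ii}(0)=0$ and $h_{ii}=\gamma$ at the $r$ unit vectors. Then
$$A_{(i,v),(j,v')}=h_{ij}(v+v')$$
is an edge matrix. The characters $\chi$ of $\mathbb Z_2^r$ split it into the blocks $[\sum_v\chi(v)h_{ij}(v)]_{i,j}$.

The trivial character gives $S'+\sigma\mathbf 1\mathbf 1^{\mathrm T}+\rho I$. This block has the stated eigenvalues, and they are all $r\gamma+O(1)$ as $W\to\infty$, uniformly on $\Omega$. Every other character equals $-1$ at some unit vector, so its block has eigenvalues at most $(r-2)\gamma+O(1)$. ∎

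**From zeros to kinks.** Take an $s\times s$ matrix $E=[c_{ij}e^{-w_{ij}\theta}]$ whose determinant has $Z=Z(s)$ zeros. After an affine change of $\theta$, there are points $\theta_0<\dots<\theta_{2Z}$ in $\Omega$ such that $E$ is singular at those of odd index and nonsingular at those of even index. To remove the coefficients, put
$$E_\delta=\big[e^{-w_{ij}\theta}-e^{-(w_{ij}+\delta c_{ij})\theta}\big],\qquad \nu=\lambda_{\min}(E_\delta^{\mathrm T}E_\delta),\qquad \tau=1-e^{-\kappa\delta^2\theta}.$$
As $\delta\to0$, we have $\nu/\delta^2\to\theta^2\lambda_{\min}(E^{\mathrm T}E)$ and $\tau/\delta^2\to\kappa\theta$, uniformly on $\Omega$. Choose $\kappa>0$ small, and then $\delta>0$ small. Then $\nu<2$ on $\Omega$, and
$$\nu<\tau\ \text{ at odd indices},\qquad \nu>2\tau\ \text{ at even indices}.\tag{1}$$

The equation $\nu=2\tau$ is equivalent to $\psi(\theta)=\kappa\delta^2$, where $\psi=-\theta^{-1}\log(1-\nu/2)$. By Rellich's theorem, $\psi$ is piecewise analytic. Change $\kappa$ slightly, keeping (1), so that $\kappa\delta^2$ is neither a critical value of $\psi$ nor its value at a break point. All zeros of $\nu-2\tau$ are now simple. By (1), there are at least $2Z$ of them in the interior of $\Omega$.

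Let $m\ge s+t-1$ be least such that $m+1$ is a power of two. Apply Lemma 2 to
$$S=\mathrm{diag}\big(0_{t-2},\,-E_\delta^{\mathrm T}E_\delta,\,-2\tau I_{m-s-t+2}\big),$$
which vanishes at $0$ and has length $O(s^3)$. We obtain an edge matrix $A$ of even order $n_0=O(s^4)$ with
$$\Sigma_t(A)=t\rho+(m+1)\big(\sigma-\min\{\nu,2\tau\}\big).\tag{2}$$
This function is not differentiable at any simple zero of $\nu-2\tau$. Lemma 1, with any balanced labeling, gives the first inequality.

**From zeros to peaks.** Give the $n_0$ indices arbitrary labels $\mathbf y$, and put
$$F=\lambda\big(t\rho+(m+1)(\sigma-\tau)\big)+\tfrac12\mathbf y^{\mathrm T}A\mathbf y .$$
This is an exponential sum of length $O(n_0^2)$. For each of its terms $\pm e^{-w\theta}$, add two indices joined by the entry $e^{-w\theta}$, with labels whose product is $\mp1$. Add isolated indices to balance the labels, and set all other new entries to zero. Call the enlarged matrix $A'$, its labels $\mathbf y'$, and its order $n=O(s^8)$.

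For large $W$, the new eigenvalues are at most $\gamma$, whereas $\lambda_t(A)\ge2\gamma-O(1)$. So $\Sigma_t(A')=\Sigma_t(A)$. The new pairs subtract $F$ from the quadratic term, and (2) gives
$$G:=\lambda\Sigma_t(A')+\tfrac12\mathbf y'^{\mathrm T}A'\mathbf y'=\lambda(m+1)\big(\tau-\min\{\nu,2\tau\}\big).$$
By (1), $G$ is positive at odd indices and negative at even indices.

Replace the zero off-diagonal entries of $A'$ by $e^{-W'\theta}$, with $W'$ so large that these signs persist. Lemma 1 now gives a balanced instance with
$$Q=\frac{\lambda t}n+\frac12+\frac{e^{-M\theta}}n\,G .$$
It has $Z$ peaks.

**From kinks to zeros.** Given $n$ points, let $k$ be the number of distinct analytic eigenvalue branches of $\mathbf K_\theta$. Where these take $k$ different values, their order is locally constant and there is no kink. The matrix $\mathcal H=[\mathrm{tr}\,\mathbf K_\theta^{i+j}]_{0\le i,j<k}$ is the Gram matrix of $I,\mathbf K_\theta,\dots,\mathbf K_\theta^{k-1}$. It is singular exactly when there are fewer than $k$ distinct eigenvalues. So every kink is a zero of $\det\mathcal H$, which is not identically zero.

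Each entry of $\mathcal H$ is a sum over source–sink paths in a layered graph with $O(n^3)$ vertices and edge weights $ce^{-w\theta}$. A vertex records the start, the current position and the length of a walk. Let $\mathcal N$ be the weighted adjacency matrix of the disjoint union of these $k^2$ graphs. Then $\mathcal H=V_1^{\mathrm T}(I-\mathcal N)^{-1}V_2$, where the 0–1 matrices $V_1,V_2$ mark the sources and the sinks. Since $\det(I-\mathcal N)=1$,
$$\det\mathcal H=\det\begin{pmatrix}I-\mathcal N&V_2\\-V_1^{\mathrm T}&0\end{pmatrix}.$$
This determinant has the required form and order $O(n^5)$. ∎

### Proof of Corollary 1

(a) We use the following theorem (Carstensen 1983; Mulmuley and Shah 2001). There is a directed acyclic graph on at most $s$ vertices, with edge lengths $a_e+b_e\theta$, whose shortest source–sink distance has $J=s^{\Omega(\log s)}$ linear pieces.

Choose $\theta_1<\dots<\theta_J$ inside these pieces. A small generic change of the $a_e$ makes the shortest path at each $\theta_j$ unique. These paths are distinct, because their slopes differ. Under independent random edge signs, two distinct paths have opposite sign products with probability $1/2$. So some choice of signs gives at least $(J-1)/2$ alternations along the sequence.

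Give the edges the signed weights $\pm e^{-T(a_e+b_e\theta)}$. For large $T$, the path sum at each $\theta_j$ has the sign of the shortest path. The path sum is a cofactor of $I-\mathcal N$, where $\mathcal N$ is the weighted adjacency matrix. Hence $Z(s)\ge(J-1)/2$, and Theorem 1 applies.

(b) The polynomials
$$f_k=\sum_{v\in\{0,1\}^k}\ \prod_{0\le i<k}\xi_i^{v_i}\prod_{0\le i,j<k}\zeta_{ij}^{v_iv_j}$$
belong to VNP, since $\xi^v=1-v+v\xi$ for a bit $v$. They are therefore permanents of polynomial-size matrices of variables and constants (Valiant 1979). If the conclusion of (b) fails, they are also determinants of such matrices.

Substitute $\xi_0=-e^{2\theta}$, $\xi_i=e^{2^{i+1}\theta}$ for $i\ge1$, and $\zeta_{ij}=e^{-2^{i+j}}$. The result is
$$e^{\theta^2}\sum_{j=0}^{2^k-1}(-1)^je^{-(j-\theta)^2}.$$
Its sign alternates at $\theta=0,1,\dots,2^k-1$, because $2\sum_{i\ge1}e^{-i^2}<1$. Thus $Z(k^{O(1)})\ge2^k-1$. Theorem 1 then gives $X(n),P(n)\ge2^{n^c}$ for some $c>0$ and all large $n$, contrary to the hypothesis. ∎

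### Two Tools

**Lemma 3.** *Let $\Pi$ be an orthogonal projection of rank $t$, and let $f(u)=\mathrm{tr}(\Pi\mathbf K_{e^u})$. Then $|f'|\le4\sqrt\ell$ and $|f''|\le11\ell$ on $\mathbb R$. Also, $\hat\beta_\theta(t)$ is nonincreasing in $\theta>0$.*

*Proof.* Let $T_z$ multiply the $(j,k)$ entry of a matrix by $e^{-z\|\mathbf x_j-\mathbf x_k\|^2}$. Then $f(u)=\frac1n\mathbf 1^{\mathrm T}(T_{e^u}\Pi)\mathbf 1$. By Cauchy's estimates, the derivative bounds follow once we show
$$\|T_z\Pi\|_{\mathrm{op}}\le e\qquad\text{whenever }\phi=\arg z\text{ satisfies }|\phi|\le(2\ell)^{-1/2}.\tag{3}$$

*The case $\ell=D$.* With $V_\omega=\mathrm{diag}(e^{\mathrm i\langle\omega,\mathbf x_j\rangle})$, we have for $\mathrm{Re}\,z>0$
$$T_zX=\int_{\mathbb R^D}V_\omega XV_\omega^*\,(4\pi z)^{-D/2}e^{-\|\omega\|^2/(4z)}\,\mathrm d\omega .$$
The absolute value of the density integrates to $(\cos\phi)^{-D/2}\le e^{D\phi^2/2}$, which proves (3).

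For real $z$, and in any dimension, this formula is an average of unitary conjugations. Since $\mathbf K_{\theta+z}=T_z\mathbf K_\theta$ and $\Sigma_t$ is convex, the PEP is nonincreasing.

*The case $\ell=\log(et)$.* Let $p$ be the least even integer greater than $\log t$, so that $2\le p\le2\ell$. Put $\Phi(X)=\mathrm{tr}(X^*X)^{p/2}$, and let $\mathcal B$ be its real Hessian at a complex matrix $X$. We claim that for all $Y$,
$$0\le\mathcal B(\mathrm iY,\mathrm iY)\le(p-1)\,\mathcal B(Y,Y).\tag{4}$$

By the singular value decomposition, we may take $X=\mathrm{diag}(s_j)$ with $s_j\ge0$. Write $Y=H+\mathrm iH'$ with $H,H'$ Hermitian. We have $\Phi(X)=\frac12\mathrm{tr}\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)^p$, and this block matrix has eigenvalues $\pm s_j$ with eigenvectors $(e_j,\pm e_j)/\sqrt2$. Differentiating twice in that basis gives
$$\mathcal B(Y,Y)=p\sum_{j,k}\left(\frac{s_j^{p-1}-s_k^{p-1}}{s_j-s_k}|H_{jk}|^2+\frac{s_j^{p-1}+s_k^{p-1}}{s_j+s_k}|H'_{jk}|^2\right),$$
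with the quotients extended by continuity. If $s_j/s_k=e^{2x}$, the ratio of the two quotients is $\tanh((p-1)x)/\tanh x\in[1,p-1]$. Multiplying $Y$ by $\mathrm i$ exchanges the roles of $H$ and $H'$. This proves (4).

Since $|\sin\phi|\le p^{-1/2}$, the Cauchy–Schwarz inequality and (4) give
$$\mathcal B(Y,e^{\mathrm i\phi}Y)\ge\big(\cos\phi-\sqrt{p-1}\,|\sin\phi|\big)\mathcal B(Y,Y)\ge0.$$

Let $\partial_dX=\mathrm i[\Delta_d,X]$, where $\Delta_d$ is the diagonal matrix of the $d$-th coordinates of the points. Then $T_z=\exp(z\sum_d\partial_d^2)$. Unitary invariance gives $\mathrm d\Phi(X)[\partial_dX]=0$ for all $X$. Differentiating this identity in the direction $z\partial_dX$ yields
$$\mathrm d\Phi(X)[z\partial_d^2X]=-\mathcal B(\partial_dX,z\partial_dX)\le0.$$
So $\Phi(T_{sz}\Pi)$ is nonincreasing in $s\ge0$. Hence $\|T_z\Pi\|_{\mathrm{op}}\le\Phi(\Pi)^{1/p}=t^{1/p}\le e$. ∎

**Separated blocks.** The remaining examples consist of blocks of points translated far apart along one axis. As the separation grows, $n\mathbf K_z$ tends to a block-diagonal matrix, uniformly for $\mathrm{Re}\,z\ge a/2$. We compute in this limit, since strict inequalities at finitely many bandwidths persist for large finite separation. Below, "eigenvalue" refers to $n\mathbf K_\theta$. Rescaling the sample translates $u$.

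A location is *neutral* if it carries equally many labels of each sign, in which case it contributes nothing to $q$. A *dipole* is a block of two oppositely labeled points at squared distance $2$. It adds $1-e^{-2\theta}$ to $nq$, and its eigenvalues are less than $2$. Every labeled example below has $\lambda=3$ and $\Lambda<2$, so $B<5$.

### Proof of Theorem 2

We have $\hat\beta_\theta(t)=\max_\Pi\mathrm{tr}(\Pi\mathbf K_\theta)$ over projections of rank $t$. So Lemma 3 gives the upper bound.

For the lower bound, put
$$k=\min\{D,\lfloor\log_2(2t)\rfloor\}\ge\ell/2,\qquad r=\lfloor k/4\rfloor,\qquad t_0=\sum_{j\le r}\binom kj\le2^{k-1}\le t.$$
The kernel matrix of the cube $\{0,1\}^k$ is a tensor power. Its eigenvalues are $2^k\pi_\theta^j(1-\pi_\theta)^{k-j}$ with multiplicity $\binom kj$, where $\pi_\theta=(1-e^{-\theta})/2$. The top $t_0$ of them sum to $2^k\Pr[\mathrm{Bin}(k,\pi_\theta)\le r]$.

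At $\theta=\log2$ we have $\pi_\theta=1/4$, and the derivative of this probability in $u$ is
$$-\tfrac{\log2}4\,k\,\Pr[\mathrm{Bin}(k-1,1/4)=r].$$
Its magnitude is at least a constant times $\sqrt k$, because $r$ is a mode.

Let $\mu=(3/2)^{k-r}2^{-r}\ge1$ be the $t_0$-th eigenvalue at $\theta=\log2$. Take $\lfloor t/t_0\rfloor$ separated cubes and $t\bmod t_0$ isolated locations of multiplicity $\lceil\mu\rceil$. These locations hold at most $2\mu t_0\le2^{k+1}$ points, so the cubes hold at least a third of the sample.

Near $\theta=\log2$, the top $t$ eigenvalues are those of the isolated locations and the top $t_0$ of each cube. Thus some difference quotient of the PEP exceeds $c_2\sqrt\ell$ in magnitude. Rescaling moves it into $\log\Omega$. ∎

### Proof of Theorem 3

**Upper bounds.** Cauchy's estimates on discs of radius $1/2$ bound the first two $u$-derivatives of $q$ by $2\Lambda$ and $8\Lambda$.

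Let $u^*$ be an interior local maximizer of $Q$, and let $\Pi$ project onto $t$ leading eigenvectors there. The smooth function $\lambda\,\mathrm{tr}(\Pi\mathbf K_\theta)+q$ lies below $Q$ and touches it at $u^*$. Its derivative therefore vanishes at $u^*$, and Lemma 3 gives
$$Q(e^u)\ge Q(e^{u^*})-6\ell B(u-u^*)^2\qquad(u\in\log\Omega).\tag{5}$$
So each peak of depth $\epsilon B$ occupies a $u$-interval of length at least $2\sqrt{\epsilon/(6\ell)}$. This proves the first bound.

The PEP is monotone, so the total variation of $Q$ is at most $\lambda+2R\Lambda$. Each peak uses more than $2\epsilon B$ of it. This proves the second bound.

For the lower bounds, rescale so that $\Omega\supseteq[1,1+\omega]$, where $\omega=\min\{1,b/a-1\}$.

**Part (a).** A *unit at* $\theta_j\in[1,2]$ consists of two blocks. The first has two neutral locations of multiplicity $4$ at squared distance $d_j=(\log2)/\theta_j\in[1/3,0.7]$. The second is a neutral location of multiplicity $2$. The nonzero eigenvalues of the unit are $4(1\pm e^{-d_j\theta})$ and $2$.

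Take $J$ units, $6m$ dipoles and $t=2J$. The top $t$ eigenvalues are the top two of each unit, so
$$V:=\frac{nQ}6=\text{const}+\sum_j\big(2e^{-d_j\theta}-1\big)_+-me^{-2\theta}.$$
Thus $V'=g_1-g_2$, where $g_1=2me^{-2\theta}=\Theta(m)$ and $g_2=\sum_{\theta_j>\theta}2d_je^{-d_j\theta}$. Between kinks, $-2g_1\le V''\le-2g_1+0.7g_2$. Hence, for large $m$,
$$|V'|\le1\quad\Longrightarrow\quad-2g_1\le V''\le-g_1 .$$
Passing $\theta_j$ from right to left lowers $V'$ by $d_j$.

We place the units from right to left. First put units at $1+\omega$ until the left derivative there falls below $1/6$. This takes $O(m)$ units. Then move left as far as $1$, and place a unit whenever $V'$ reaches $1/6$. This lowers $V'$ to a value in $[-0.54,-1/6]$ and does not change $V'$ on the right. So $|V'|\le1$ throughout.

Consecutive kinks are therefore $\Theta(1/m)$ apart, except possibly the rightmost pair. Between them, $V$ rises and then falls by at least a constant times $1/m$. Also $J=O(m)$ and $n=\Theta(m)$. So $Q$ has at least $c\omega m-2$ peaks of depth $c/m^2$, for an absolute constant $c>0$. Take $m=\lfloor\sqrt{c/(5\epsilon)}\rfloor$.

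**Part (b).** Fix $N$. Define $\kappa$ by $\kappa(e^{-2}-e^{-2-2\omega})=3$, and define $\theta_1,\dots,\theta_N\in(1,1+\omega)$ by
$$\kappa N(e^{-2}-e^{-2\theta_j})=3j-3/2 .$$
Let $\mathrm h$ be the binary entropy in nats. For large $k$, put $M=2^{k+1}$ and $\mu=2\lceil2^ke^{-k\,\mathrm h(1/4)}\rceil$. Use the following blocks:

- for each $j$, a $k$-dimensional cube of squared side $d_j=(\log2)/\theta_j$, whose vertices are neutral locations of multiplicity $2$;
- $t=N\lceil M/\mu\rceil$ isolated neutral locations of multiplicity $\mu$;
- $\lceil\kappa NM\rceil$ dipoles.

Each cube has trace $M$, so at most $t$ eigenvalues exceed $\mu$. The top $t$ eigenvalues therefore sum to $t\mu$ plus the total excess over $\mu$ of the eigenvalues of the cubes. For cube $j$, this excess divided by $M$ equals
$$\mathbb E\left(1-\frac{\mu/M}{p^I(1-p)^{k-I}}\right)_+,\qquad p=\frac{1-e^{-d_j\theta}}2,\quad I\sim\mathrm{Bin}(k,p).$$
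By the law of large numbers, $-\frac1k\log(p^I(1-p)^{k-I})\to\mathrm h(p)$ in probability. So the expectation tends to $1$ for $\theta<\theta_j$ and to $0$ for $\theta>\theta_j$. Away from the $\theta_j$,
$$\frac{nQ}M\longrightarrow3N+3\,\#\{j:\theta_j>\theta\}+\kappa N(1-e^{-2\theta}).$$

This limit is a sawtooth with $N$ peaks of depth $1$. Since $n\sim(2+2\kappa)NM$, for large $k$ the function $Q$ has $N$ peaks of depth $1/((3+2\kappa)N)$. Take $N=\lfloor1/(5(3+2\kappa)\epsilon)\rfloor$. ∎

### Proof of Theorem 4

A global maximizer is either an endpoint, which belongs to the grid, or an interior point within $\frac14\sqrt{\epsilon/\ell}$ of the grid in $u$. So (5) proves the claim about Algorithm 1.

For the lower bound, take $t$ copies of each of two blocks. The first has three positive points at one location and three negative points at another, at distance $1$. The second has two neutral locations of multiplicity $2$ at squared distance $d$. With $x=e^{-\theta}$, their top eigenvalues are $3(1+x)$ and $2(1+x^d)$. Put $g(x)=2x^d-3x-1$. Then
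$$\hat\beta_\theta(t)=\frac{3+3x+g(x)_+}{10},\qquad q=\frac9{10}(1-x),\qquad Q=\frac{18+3g(x)_+}{10}.$$

The maximum of $g$ on $(0,1)$ exceeds $0.3$ for $d=1/10$ and is negative for $d=1/2$. So for small $\epsilon$ we may choose $d\in[1/10,1/2]$ with $\max g=20\epsilon$. The maximizer $(2d/3)^{1/(1-d)}$ lies in $[1/225,1/3]$, and $g''\le-0.18$ on $(0,1)$. Hence $\{g\ge0\}$ is contained in an open $u$-interval of length $O(\sqrt\epsilon)$. Outside this interval $Q=1.8$, while its maximum is $1.8+6\epsilon>1.8+\epsilon B$.

By rescaling, we obtain $N=\lfloor cR/\sqrt\epsilon\rfloor$ instances whose intervals $I_1,\dots,I_N\subset\log\Omega$ are disjoint, where $c>0$ is absolute. We may assume $N\ge1$.

On the compact set $\log\Omega\setminus I_j$, the limiting matrix of instance $j$ has a positive gap after its $t$-th eigenvalue. So the leading projection $\Pi$ converges uniformly there as the separation grows, and so does the derivative $\mathrm{tr}(\Pi\,\partial_\theta\mathbf K_\theta)$ of the PEP. For a large finite separation, the answer $(1.8,0)$ is therefore within tolerance outside $I_j$, and every $\epsilon$-solution lies in $I_j$.

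Run the method with the constant answer $(1.8,0)$. Its $k$ queries and its output meet at most $k+1$ of the intervals. For every other $j$, this is a valid run on instance $j$, and it fails. Averaging over $j$, the success probability on some instance is at most $(k+1)/N$. Hence $k\ge N/2-1$. ∎

## Conclusion

We have shown that the PEP term makes the one-bandwidth sub-problem much rougher in the worst case. In high dimension it can have superpolynomially many kinks and peaks. At accuracy $\epsilon$ and fixed $t$, it requires order $\epsilon^{-1/2}$ finite-precision evaluations, and a geometric grid achieves this. Two questions remain open. We do not know whether superpolynomially many crossings occur in a fixed dimension, and we have not determined the exact dependence on $\ell$ between the two regimes of Theorem 3.
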